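\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}
\DontPrintSemicolon
\SetAlFnt{\small}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mS}{\boldsymbol{S}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\ppi}{\boldsymbol{\pi}}
\newcommand{\ppsi}{\boldsymbol{\psi}}
\newcommand{\pphi}{\boldsymbol{\phi}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A Short Proof for the Sublinear Estimation of Opinion Disagreement on Noisy Social Networks}
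\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise keeps the opinions in the DeGroot model from reaching consensus, and the remaining spread is called opinion disagreement. Xu, Sun, Zhu, Zhang, and Zhang recently proposed a random walk algorithm for estimating it on a connected, undirected, non-bipartite graph with $N$ nodes and spectral gap $1-\lambda$. Their main theorem gives additive error $(\sqrt N+1)\epsilon$ with probability $(1-1/N)^2$ in sublinear time. In this paper, we give a short proof from the definition of the model, using the spectral theorem and one application of Hoeffding's inequality. The key observation is that the sampling of nodes needs no probabilistic analysis. For every node set of the prescribed size, the error is at most $2(N-1)\epsilon/\sqrt{N\log N}\le(\sqrt N+1)\epsilon$ with probability at least $1-1/N$. We take the algorithm with a misprint in its counter corrected and its sample size capped at $N$. As in the original pseudocode, it returns zero when $(1-\lambda)\epsilon\ge2$, a convention that cannot be dropped. The original time bound suppresses a factor $1/((1-\lambda)\epsilon)$, and the same proof shows that using fewer walks removes this factor.
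\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics, social network, random walk, sampling algorithm.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{eople} in a social network adjust their opinions to those of their contacts, and are also exposed to random outside influences. The DeGroot model~\cite{De74} describes the first effect by repeated averaging, and its noisy extension~\cite{XiBoKi07} adds the second. Under noise, the opinions keep fluctuating around their mean. The long-run weighted variance $\delta$ of these fluctuations is the opinion disagreement, which depends on the network structure~\cite{JaOl19}.

Evaluating $\delta$ by diagonalization is too costly on large networks. Xu, Sun, Zhu, Zhang, and Zhang~\cite{Xu26} therefore introduced the algorithm \textsc{SampleDelta}, which samples a subset of the $N$ nodes and runs, from each of them, $r$ random walks of each even length below $2\ell$. Their main result~\cite[Theorem~6.10]{Xu26} concerns a connected non-bipartite graph whose nontrivial transition eigenvalues have maximum modulus $\lambda$. It states that if $\epsilon>0$ and
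\begin{equation}\label{eq:par}
\ell\ge\ell_0:=\frac{\log(2/(\epsilon-\epsilon\lambda))}{2\log(1/\lambda)},
\qquad r\ge\frac{2\ell^2\log(2N)}{\epsilon^2},
\end{equation}
then the output is within $(\sqrt N+1)\epsilon$ of $\delta$ with probability at least $(1-1/N)^2$, and the running time is
\begin{equation}\label{eq:time}
O\big(\ell^4\sqrt N\log^{3/2}N/\epsilon^2\big).
\end{equation}

The proof in~\cite{Xu26} passes through hitting times and the pseudoinverse of a Laplacian, and then controls truncation, random walks, and node sampling in turn. Most of this can be avoided. The disagreement is a sum of nonnegative terms with total at most $1/(1-\lambda)$. Hence, for the prescribed sample size, the rescaled sum over \emph{any} proper subset of the nodes is already within the permitted error. Only the fluctuation of the walks remains, and it is a single sum of independent bounded variables.

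The contributions of this paper are the following.

(i) We give a self-contained proof of the guarantee under~\eqref{eq:par}, with one elementary lemma and one use of Hoeffding's inequality (Theorem~\ref{thm:main}). It holds for every node set of the prescribed size, with error at most $2(N-1)\epsilon/\sqrt{N\log N}$ and probability at least $1-1/N$.

(ii) The derivation of~\eqref{eq:time} in~\cite{Xu26} takes $r=O(\ell^2\log N/\epsilon^2)$ and treats a factor $1/((1-\lambda)\epsilon)$ in the sample size as a constant. We prove~\eqref{eq:time} in this sense. We also show that with fewer walks it holds with an absolute constant, at the same accuracy (Corollary~\ref{cor:time}).

(iii) We make precise how the statement in~\cite{Xu26} has to be read. The algorithm must count the walks that \emph{end} at their starting node, as the original proof assumes. When $(1-\lambda)\epsilon\ge2$, it returns zero, as the original pseudocode does; the statement is false if one instead runs walks with an arbitrary $\ell\ge\ell_0$ in this range. Section~\ref{sec:analysis} gives an example for each point. Neither example is needed for the proof.

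\section{Related Work}

In this section, we review the work closest to ours.

Xiao, Boyd, and Kim~\cite{XiBoKi07} expressed the disagreement through eigenvalues when the averaging matrix is symmetric. Jadbabaie and Olshevsky~\cite{JaOl19} treated all reversible chains and obtained a formula in terms of hitting times. The series for $\delta$ in our Lemma~\ref{lem:series} is an intermediate step of their proof (equations (8) and (9) of the arXiv version), and it is recovered in~\cite{Xu26} from the hitting time formula. The bound on its terms is the standard spectral estimate for return probabilities~\cite{Lo93}, also used in~\cite{Xu26}. We claim no novelty for this lemma, and prove it directly.

Estimating spectral quantities by counting returning walks is an established technique. It was applied to spectral moments by Cohen-Steiner, Kong, Sohler, and Valiant~\cite{CoKoSoVa18}, to effective resistance by Peng, Lopatta, Yoshida, and Goranci~\cite{PeLoYoGo21}, and to the Kemeny constant by Li, Huang, and Lee~\cite{LiHuLe21}, with Hoeffding-type bounds as the usual tool. Xia and Zhang~\cite{XiZh24} combined truncated walks with a random node subset of size about $\sqrt{N\log N}$. We follow them in capping this size at $N$.

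The only earlier proof of the theorem known to us is the one in~\cite{Xu26}. It uses the formula of~\cite{JaOl19}, a spectral formula for hitting times, a series for the pseudoinverse (Lemma~6.5 there), two truncation lemmas (6.6 and 6.7), and a lemma on Bernoulli sampling of nodes (6.9). It also applies Hoeffding's inequality to each return probability and takes a union bound over $N\ell$ events. Our proof has no hitting times, pseudoinverse, sampling lemma, or union bound, and needs a truncation estimate only when all nodes are used. This also avoids two gaps in that argument: the algorithm draws a set of fixed size rather than a Bernoulli sample, and the union bound needs a larger $r$ than~\eqref{eq:par} provides. The Laplacian solver method that serves as a baseline in~\cite{Xu26} is not considered here.

\section{Preliminaries}

In this section, we fix notation and recall the standard facts that we use. All logarithms are natural.

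\subsection{Graph and Matrix Notation}

Throughout, $\G$ is a connected, undirected, non-bipartite graph on $\V=\{1,\dots,N\}$, $N\ge2$, with positive edge weights and possibly with self-loops. Write $\mA=(a_{ij})$ for its adjacency matrix, $d_i=\sum_ja_{ij}$ for the degrees, and $\mD$ for the diagonal matrix of degrees. The symmetric matrix $\mS=\mD^{-1/2}\mA\mD^{-1/2}$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, with orthonormal eigenvectors $\ppsi_1,\dots,\ppsi_N$. Put $\lambda=\max\{|\lambda_2|,|\lambda_N|\}$. If $\lambda=0$, we read $\ell_0$ as $0$ and $\lambda^0$ as $1$.

\subsection{Random Walks on a Graph}

The random walk on $\G$ has transition matrix $\mP=\mD^{-1}\mA=\mD^{-1/2}\mS\mD^{1/2}$ and stationary distribution $\ppi$, where $\pi_i=d_i/\sum_ud_u$. We may take $\psi_{1i}=\sqrt{\pi_i}$. The entries of $\mP^j$ are denoted by $P^j_{ui}$, and satisfy the reversibility relation $\pi_uP^j_{ui}=\pi_iP^j_{iu}$.

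Running times are counted as in~\cite{Xu26}: $N$ and $\lambda$ are given, and drawing a node, reading $\pi_i$, and making one step of the walk each take constant time.

\begin{lemma}[Hoeffding's inequality~\cite{Ho63}]\label{lem:hoeffding}
Let $Z$ be a sum of finitely many independent random variables, the $k$th of which lies in an interval of length $\Delta_k>0$. For every $\eta>0$,
\[
\mathbb{P}\big(|Z-\mathbb{E}Z|\ge\eta\big)\le2\exp\Big(-2\eta^2\Big/\sum\nolimits_k\Delta_k^2\Big).
\]
\end{lemma}

\section{Discrete-Time Noisy DeGroot Model}

In this section, we define opinion disagreement and write it as a sum of nonnegative terms.

\subsection{Model and Opinion Disagreement}

Starting from a fixed vector $\xx(0)$, the opinions evolve by $\xx(t+1)=\mP\xx(t)+\pphi(t)$. The noise variables $\phi_i(t)$ have mean zero and variance one, and are uncorrelated across nodes and times.

\begin{definition}[\cite{JaOl19,Xu26}]
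The opinion disagreement of $\G$ is
\[
\delta=\limsup_{t\to\infty}\sum\nolimits_{u\in\V}\pi_u\var\big\{x_u(t)-\ppi^\top\xx(t)\big\}.
\]
\end{definition}

\subsection{Series Expression for Opinion Disagreement}

For $i\in\V$ and $j\ge0$, let $b_{ij}=\pi_i(P^{2j}_{ii}-\pi_i)$.

\begin{lemma}\label{lem:series}
We have $b_{ij}\ge0$ and $\sum_ib_{ij}\le(1-1/N)\lambda^{2j}$. Moreover,
\begin{equation}\label{eq:series}
\delta=\sum_{j=0}^\infty\sum_{i\in\V}b_{ij}\le\frac{N-1}{N(1-\lambda)}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The matrices $\mP^{2j}$ and $\mS^{2j}$ have the same diagonal, so
\begin{equation}\label{eq:return}
P^{2j}_{ii}-\pi_i=\sum_{k=2}^N\lambda_k^{2j}\psi_{ki}^2\in\big[0,(1-\pi_i)\lambda^{2j}\big].
\end{equation}
As $\sum_i\pi_i^2\ge1/N$, the first two claims follow.

Unrolling the recursion and using $\ppi^\top\mP=\ppi^\top$, we see that $x_u(t)-\ppi^\top\xx(t)$ is a constant plus $\sum_{j<t}\sum_i(P^j_{ui}-\pi_i)\phi_i(t-1-j)$. Its variance is therefore $\sum_{j<t}\sum_i(P^j_{ui}-\pi_i)^2$. By stationarity and reversibility,
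\[
\sum_u\pi_u(P^j_{ui}-\pi_i)^2=\pi_i\sum_uP^j_{iu}P^j_{ui}-\pi_i^2=b_{ij}.
\]
Summing over $i$ and $j<t$ and letting $t\to\infty$ gives~\eqref{eq:series}.
\end{IEEEproof}

\section{Sampling Algorithm for Estimating Opinion Disagreement}

In this section, we state the algorithm, prove its guarantee, and then discuss the scope of the result.

\subsection{Algorithm Based on Sampling Random Walks}

Put
\[
\theta=(1-\lambda)\epsilon,\quad T=\sqrt{N\log N},\quad
s=\min\{N,\lceil T/\theta\rceil\}.
\]
Note that $1<T<N$, and that every positive integer $\ell\ge\ell_0$ satisfies $\lambda^{2\ell}\le\theta/2$.

Algorithm~\ref{alg:sample} is \textsc{SampleDelta}~\cite[Algorithm~2]{Xu26}, with the counters described in the original proof and with the sample size capped at $N$. Its first line spells out a degenerate case. For $\theta\ge2$, the original pseudocode sets $\ell=\ell_0\le0$ and so returns an empty sum.

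\begin{algorithm}[t]
\caption{\textsc{SampleDelta}~\cite{Xu26}}\label{alg:sample}
\Input{a graph $\G$, a real $\epsilon>0$, positive integers $\ell,r$}
\Output{an estimate $\hat\delta$ of $\delta$}
\lIf{$\theta\ge2$}{\Return $\hat\delta=0$}
Draw a uniformly random set $\cX\subseteq\V$ of $s$ distinct nodes\;
\ForEach{$i\in\cX$ and $j\in\{0,\dots,\ell-1\}$}{
Run $r$ new independent walks of length $2j$ from $i$\;
$R_{ij}\gets$ the number of these walks that end at $i$\;
}
\Return $\hat\delta=\frac Ns\sum_{i\in\cX}\pi_i\sum_{j=0}^{\ell-1}\big(R_{ij}/r-\pi_i\big)$\;
\end{algorithm}

\subsection{Error Guarantee and Running Time}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, and let $\ell$ and $r$ be positive integers satisfying~\eqref{eq:par}. Whichever set $\cX$ is drawn, the output of Algorithm~\ref{alg:sample} satisfies
\begin{equation}\label{eq:error}
|\delta-\hat\delta|\le\frac{2(N-1)}{\sqrt{N\log N}}\,\epsilon\le(\sqrt N+1)\epsilon
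\end{equation}
with probability at least $1-1/N>(1-1/N)^2$. For $r=O(\ell^2\log N/\epsilon^2)$, the running time is $O(\theta^{-1}\ell^4\sqrt N\log^{3/2}N/\epsilon^2)$ if $\theta<2$, and constant otherwise.
\end{theorem}

\begin{IEEEproof}
Let $\eta=(N-1)\epsilon/T$, so that $\eta\ge N\epsilon/(2T)\ge\epsilon/2$. If $\theta\ge2$, then $|\delta-\hat\delta|=\delta\le\epsilon/\theta\le\eta$ by~\eqref{eq:series}. Otherwise, fix $\cX$. The mean of the output is then
\[
\mu=\frac Ns\sum_{i\in\cX}\sum_{j=0}^{\ell-1}b_{ij}.
\]

\textit{Bias.}
Since all $b_{ij}$ are nonnegative, both $\mu$ and $\delta$ lie in $[0,N\delta/s]$. If $s<N$, then $s\ge T/\theta$, and~\eqref{eq:series} gives
\begin{equation}\label{eq:bias}
|\delta-\mu|\le\frac{N\delta}{s}\le\frac{N-1}{s(1-\lambda)}\le\eta.
\end{equation}
If $s=N$, then $0\le\delta-\mu\le\sum_{j\ge\ell}\lambda^{2j}\le\lambda^{2\ell}/(1-\lambda)\le\epsilon/2\le\eta$.

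\textit{Fluctuation.}
If $\ell=1$, then $\hat\delta=\mu$. If $\ell>1$, then $\hat\delta$ is a constant plus a sum of independent variables, one for each walk of positive length. Each $i\in\cX$ contributes $r(\ell-1)$ of them, with values in $[0,N\pi_i/(sr)]$. As $\theta<2$, we have $s\ge T/2$, and so~\eqref{eq:par} yields
\begin{equation}\label{eq:budget}
s^2r\ge\frac{T^2\ell^2\log(2N)}{2\epsilon^2}.
\end{equation}
Since $\sum_{i\in\cX}\pi_i^2\le1$ and $\ell-1\le\ell^2/4$, the squared lengths of the ranges add up to at most
\[
\frac{N^2\ell^2}{4s^2r}\le\frac{N^2\epsilon^2}{2T^2\log(2N)}\le\frac{2\eta^2}{\log(2N)}.
\]
By Lemma~\ref{lem:hoeffding}, $\mathbb{P}(|\hat\delta-\mu|\ge\eta)\le1/N$.

\textit{Total error.}
In every case, $|\delta-\hat\delta|\le2\eta$ with probability at least $1-1/N$. The Cauchy--Schwarz inequality gives $2(\sqrt N-1)=\int_1^Nx^{-1/2}\,dx\le\sqrt{(N-1)\log N}\le T$. Hence $2\eta\le(\sqrt N+1)\epsilon$, which proves~\eqref{eq:error}.

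\textit{Running time.}
For $\theta<2$, the walks take $sr\ell(\ell-1)$ steps in total. The running time is thus $O(sr\ell^2)$, where $s\le3T/\theta$.
\end{IEEEproof}

With $\theta^{-1}$ absorbed into the constant, as in~\cite{Xu26}, this time bound is~\eqref{eq:time}. Under~\eqref{eq:par} the factor is really present, since for $s<N$ and $\ell\ge2$ the walks take at least $\theta^{-1}\ell^4T\log(2N)/\epsilon^2$ steps. It disappears when fewer walks are used.

\begin{corollary}\label{cor:time}
Let $\epsilon>0$ and let $\ell\ge\ell_0$ be a positive integer. If $\theta\le1$, then Algorithm~\ref{alg:sample} with $r=\lceil T\ell^2\log(2N)/(s\epsilon^2)\rceil$ satisfies~\eqref{eq:error} with probability at least $1-1/N$, and runs in time~\eqref{eq:time} with an absolute constant. If $\theta>1$, the output $0$ satisfies~\eqref{eq:error}, so no walk is needed.
\end{corollary}

\begin{IEEEproof}
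Let $\theta\le1$. The error analysis above uses $r$ only through~\eqref{eq:budget}, which still holds because $s\ge T/2$. By Bernoulli's inequality, $1-2\ell(1-\lambda)\le\lambda^{2\ell}\le1/2$, so $1/\theta\le4\ell/\epsilon$. Thus $s\le3T/\theta^2\le48T\ell^2/\epsilon^2$, and
\[
sr\ell^2\le\Big(\frac{T\ell^2\log(2N)}{\epsilon^2}+s\Big)\ell^2
=O\Big(\frac{\ell^4T\log N}{\epsilon^2}\Big),
\]
which is~\eqref{eq:time}. If $\theta>1$, then $\delta\le\epsilon/\theta<\epsilon\le2\eta$.
\end{IEEEproof}

\subsection{Result Analysis}\label{sec:analysis}

We close by justifying the two conventions in Algorithm~\ref{alg:sample} and commenting on the strength of the guarantee.

\textit{The counter.}
The proof in~\cite{Xu26} treats each counter, divided by $r$, as an estimate of $P^{2j}_{ii}$, and so do we. The printed pseudocode instead tests for a return before every step, including the first, so that every counter with $j\ge1$ is at least $r$. On a triangle with $\cX=\V$, its output is then at least $2\ell/3-1$, which is unbounded as $\epsilon\to0$. The test must therefore be made at the end of the walk.

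\textit{The degenerate range.}
Suppose that the first line of Algorithm~\ref{alg:sample} is deleted while any $\ell\ge\ell_0$ is allowed. Let $\G$ consist of $(N-1)/2$ unweighted triangles sharing one node $h$, so that $\pi_h=1/3$. On vectors that vanish at $h$ and sum to zero, $\mP$ acts as one half of the map exchanging the two outer nodes of every triangle. On vectors that are constant off $h$, its eigenvalues are $1$ and $-1/2$. Thus $\lambda=1/2$, and~\eqref{eq:return} gives $1/3\le P^{2j}_{hh}\le1/2$ for $j\ge1$.

Take $\ell=\lceil\log^{3/4}N\rceil$, $r=1$, and $\epsilon=\ell\sqrt{2\log(2N)}$, with $N$ large. Then~\eqref{eq:par} holds, $\theta>2$, and $s=\Theta(\sqrt N/\ell)$. Condition on a set $\cX$ containing $h$ and on all walks from the other nodes. Consider the event that all $\ell-1$ walks of positive length from $h$ end at $h$, and the event that none does. Each has probability at least $3^{-\ell}$. The two outputs differ by $N(\ell-1)/(3s)=\Theta(\ell^2\sqrt N)$, which exceeds $2(\sqrt N+1)\epsilon=\Theta(\ell\sqrt{N\log N})$. So one of them has error greater than $(\sqrt N+1)\epsilon$. The failure probability is at least $3^{-\ell}s/N=N^{-1/2-o(1)}$, which exceeds $1-(1-1/N)^2$.

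\textit{Strength of the guarantee.}
When $s<N$, inequality~\eqref{eq:bias} shows that $\delta\le\eta$. In this case, the permitted error exceeds the quantity being estimated, both in~\cite{Xu26} and in Theorem~\ref{thm:main}. This explains why the choice of $\cX$ plays no role. It also means that neither theorem accounts for the small relative errors in the experiments of~\cite{Xu26}.

\section{Conclusions}

In this paper, we gave a short proof of the guarantee for \textsc{SampleDelta}, in the form of Algorithm~\ref{alg:sample}, on connected undirected non-bipartite graphs. Nonnegativity of the series for opinion disagreement bounds the bias for every node set of the prescribed size, and one application of Hoeffding's inequality bounds the fluctuation. The argument improves the error by a factor of order $\sqrt{\log N}$ and, with fewer walks, attains the original time bound with an absolute constant. A natural next step is to identify the networks on which uniform node sampling also gives a small relative error.

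\end{document}
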